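# Why Doesn't Momentum Help? A One-Page Lower Bound

Claude

*Autonomous unpublished manuscript*

## Abstract

Ganesh, Deb, Thoppe and Budhiraja showed that, under persistent noise, no constant step-size and momentum parameter improve the order of the sample complexity of linear stochastic approximation. Their proof evaluates the variance through explicit powers of the iteration matrix. We give a one-page proof that never evaluates it. The weights that the algorithm puts on the noise are the increments of a noise-free trajectory, so by Cauchy–Schwarz a small variance forces that trajectory to start slowly. The Cayley–Hamilton identity then shows that the bias also decays slowly. The proof covers every step-size, every momentum parameter in $[0,1]$ and every dimension. It retains the logarithmic factor and improves the constant. We also give a short proof of the matching upper bound.

## 1 Introduction

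Linear stochastic approximation (SA) seeks $\theta^*=A^{-1}b$ from noisy evaluations of $b-A\theta$. With the heavy ball term of Polyak [1964], the iterates are

$$\theta_{n+1}=\theta_n+\alpha(b-A\theta_n+M_{n+1})+\eta(\theta_n-\theta_{n-1}),\qquad n\ge0. \tag{1}$$

Here $A\in\mathbb R^{d\times d}$, and $(M_n)$ is a martingale difference sequence for a filtration $(\mathcal F_n)$. Write $e_n=\mathbb E\|\theta_n-\theta^*\|^2$ for the mean squared error (MSE). The sample complexity is the time after which $e_n$ stays below a target $\epsilon$.

The main theorem of Ganesh et al. [2021, Theorem 3.3] is a lower bound on this time. Let $\lambda$ be the smallest eigenvalue of $A$, and let the noise variance be at least $K$. For small $\epsilon$ and all $\alpha>0$, $\eta\in[0,1]$, they show that $e_n\ge\epsilon$ for some $n\in\tilde\Theta(K/(\epsilon\lambda^2))$. SA without momentum already attains this order, so momentum cannot improve it. Our aim is a short proof of this theorem from first principles.

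### 1.1 Key Contributions

- **Lower bound.** We prove the theorem using Cauchy–Schwarz and one identity for $2\times2$ matrices (Theorem 3.2). No formula for matrix powers or for the variance is needed, and there is no optimization over $\eta$.
- **Upper bound.** We recover the companion upper bound, with better constants, from a one-step estimate (Theorem 3.1).
- **Form of the statement.** We show that, once the logarithmic factor is included, the time at which the error is large must be allowed to depend on $(\alpha,\eta)$. Two candidate times suffice (Remark 3).

## 2 Related Work

The closest arguments are those of Ganesh et al. [2021] and of its revision, Ganesh et al. [2023], which reorganizes the proof and includes Nesterov's method. We keep their plan: split the error into bias and variance, and relate the two through the spectral radius. We replace the calculations that carry out this plan (see Appendix A).

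Mohammadi et al. [2022] bound from below the product of the settling time and the steady-state variance, using the Jury criterion. Van Scoy and Lessard [2021] study the same trade-off. These results concern limiting quantities. A bound at a finite time also requires control of the truncated variance and of a bias that may oscillate. Other limitations of momentum are known for small step-sizes (Yuan et al. [2016]), for consistent linear systems (Kidambi et al. [2018], Morwani et al. [2026]) and for nonstationary problems (Sahu et al. [2026]).

Our tools are classical. The use of Cauchy–Schwarz is the one that shows that equal weights minimize the variance of an average. Comparing times $n$ and $2n$ through Cayley–Hamilton is the two-block form of Gordon's lemma for Schrödinger operators; see Damanik [1999, Lemma 3.1]. The upper bound uses a known kind of quadratic Lyapunov function for heavy ball; see Merkulov and Oseledets [2023] and Orvieto [2023]. Wang et al. [2021] give a related deterministic estimate for the same choice of $\eta$.

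## 3 Main Results

Section 3.1 states the upper bound, and Section 3.2 states the main theorem. Throughout, the initial points are deterministic and satisfy

$$\theta_{-1}-\theta^*=s(\theta_0-\theta^*)\quad\text{for some } s\in[0,1]. \tag{2}$$

This includes the usual start $\theta_{-1}=\theta_0$, where $s=1$, and the convention $s=0$ used by Ganesh et al. [2021].

### 3.1 Upper Bound on Mean Squared Error

**Assumption 1.** $A=SDS^{-1}$, where $D$ is diagonal with real entries $0<\lambda=\lambda_1\le\dots\le\lambda_d$. We write $\kappa=\|S\|\|S^{-1}\|$.

**Assumption 2.** For all $n$, $\mathbb E[\|M_{n+1}\|^2\mid\mathcal F_n]\le K(1+\|\theta_n-\theta^*\|^2)$ a.s.

**Theorem 3.1.** *Under Assumptions 1 and 2, let $\epsilon>0$ and choose*

$$0<\sqrt\alpha\le\min\left\{\frac{\min(1,\epsilon)\,\lambda^{3/2}}{12\kappa^2K},\ \frac{2}{\sqrt\lambda+\sqrt{\lambda_d}}\right\},\qquad \eta=\Big(1-\frac{\sqrt{\alpha\lambda}}2\Big)^2. \tag{3}$$

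*Then $e_n\le\epsilon$ for all $n\ge\dfrac{2}{\sqrt{\alpha\lambda}}\log\dfrac{24\kappa^2e_0}{\alpha\lambda\epsilon}$.*

*Proof.* See Appendix B.1. ∎

**Remark 1.** The constant $C$ of Ganesh et al. [2021] equals $\sqrt d\,\kappa$. Every step-size allowed in their Theorem 3.2 therefore satisfies (3), and our iteration count is no larger than theirs. For small $\epsilon$, the largest allowed $\alpha$ gives $\tilde O(\kappa^2K/(\epsilon\lambda^2))$ iterations.

### 3.2 Lower Bound on Mean Squared Error

**Assumption 3.** There is $K>0$ such that $\mathbb E[(w^\top M_{n+1})^2\mid\mathcal F_n]\ge K$ a.s., for all $n$ and all unit vectors $w$.

Fix a unit vector $w$ with $w^\top A=\lambda w^\top$, and put

$$\sigma=K/\lambda^2,\qquad \Lambda=\big(w^\top(\theta_0-\theta^*)\big)^2 .$$

Thus $\Lambda$ is the squared initial error in the slowest direction. When $d=1$, it equals $e_0$.

**Theorem 3.2 (Main theorem).** *Under Assumptions 1 and 3, let $0<\epsilon\le\min\{\sigma/40,\ \Lambda/81\}$. Then, for every $\alpha>0$ and $\eta\in[0,1]$:*

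*(a) $e_n\ge\epsilon$ for every integer $1\le n\le\dfrac{K}{4\epsilon\lambda^2}$.*

*(b) $\max\{e_n,e_{2n}\}\ge\epsilon$ for every integer $1\le n\le N:=\dfrac{K}{32\epsilon\lambda^2}\log\dfrac{\Lambda}{9\epsilon}$.*

*Proof.* See Appendix B.2. ∎

**Remark 2 (Strength).** Either part gives Theorem 3.3 of Ganesh et al. [2021]. The explicit horizon stated in their revision is

$$n_0=\frac{K}{64\epsilon\lambda^2}\log\frac\Lambda\epsilon\qquad(d=1).$$

Since $\epsilon\le\Lambda/81$, we have $N\ge n_0$. So part (b) recovers both the logarithm and the constant. In higher dimensions we lose no factor depending on $S$.

The next three remarks are proved in Appendix C.

**Remark 3 (Two times are needed).** Let $d=1$ and $s\in\{0,1\}$, and let the noise be i.i.d. with variance $K$. For each $n\ge1$, some $(\alpha,\eta)$ gives $e_n\le16\sigma/n$. At $n=\lfloor n_0\rfloor$ this is less than $\epsilon$ when $\epsilon$ is small. Hence the range in (a) is optimal up to a constant, and the maximum in (b) cannot be dropped. In particular, the wording of Ganesh et al. [2023, Theorem 2.1], with a single iterate at the single time $n_0$, needs this adjustment. Their conclusion on sample complexity is unaffected.

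**Remark 4 (The stacked state).** The proofs of Ganesh et al. bound the error of the pair $(\theta_n,\theta_{n-1})$. We recover this at a single time: if $s=0$, then $e_n+e_{n-1}\ge\epsilon$ whenever $2\sigma/(5\epsilon)\le n\le N$. For small $\epsilon$, this range contains $\lfloor n_0\rfloor$.

**Remark 5 (Nesterov's method).** Theorem 3.2 also holds when the momentum term in (1) is $\eta(I-\alpha\beta A)(\theta_n-\theta_{n-1})$ with $\beta\in[0,1]$.

**Remark 6 (Initial points).** Some condition such as (2) is necessary. Take $d=1$, i.i.d. noise of variance $K$, $s>1$ and $\eta=1/s$. Then $e_n\to\Lambda s^{-2n}$ as $\alpha\to0$, because the initial velocity alone carries the iterates to $\theta^*$.

## 4 Proof Outline

### 4.1 Outline for Theorem 3.1

In each eigendirection, a noise-free step multiplies a certain quadratic form by exactly $\eta$. The noise adds only its variance to the expectation of this form. Summing over directions gives a scalar recursion that dominates the MSE.

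### 4.2 Outline for Theorem 3.2

Let $(p_j)$ be the scalar noise-free trajectory started from $1$ at rest. The variance at time $n$ is at least

$$\sigma\sum_{j<n}(p_j-p_{j+1})^2 .$$

If this is below $\epsilon$, Cauchy–Schwarz shows that $p$ cannot move far within about $\sigma/\epsilon$ steps. This gives (a).

For (b), we use the Cayley–Hamilton relation between times $0$, $k$ and $2k$ twice. With $k\approx\sigma/(5\epsilon)$, it turns the slow start into a lower bound on the spectral radius. With $k=n$, it shows that an oscillating bias cannot be small at both $n$ and $2n$.

## 5 Concluding Remarks

The signal $b$ and the noise enter (1) through the same term, so the algorithm weights them in the same way. For a start at rest, the fraction of the initial error removed is the sum of these weights, while the variance is governed by the sum of their squares. Momentum changes the weights, but they remain subject to Cauchy–Schwarz. This accounts for the order $K/(\epsilon\lambda^2)$.

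## 6 Future Work

We have not optimized the constant in Theorem 3.2(b), and we have not treated decreasing step-sizes. It would also be interesting to find an equally short proof of the logarithmic factor for methods with longer memory.

# Appendix

## A Comparison with Earlier Proofs

Ganesh et al. [2021] estimate the variance separately for complex, repeated and distinct real eigenvalues of the iteration matrix. The first case counts the indices at which a sine is large. The second computes a Jordan decomposition. The third combines three geometric sums into one fraction (their Lemma B.3) and then maximizes a function of $\eta$ by differentiation (their Lemma B.4). A block diagonalization handles $d>1$.

The revision [2023, Lemmas 1–3] first bounds the truncated variance by an explicit rational function of the eigenvalues. It then bounds that function by the spectral gap, and finally relates the gap to the bias.

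In Appendix B.2, Step 3 replaces all of these variance calculations, and it does not depend on the type of the eigenvalues. That distinction appears only in the short bias estimate of Step 4. One left eigenvector replaces the block diagonalization. The $\tilde\Theta$ statement itself needs only Steps 1 and 2, which do not use the spectrum of the iteration matrix.

## B Proof of Main Results

### B.1 Proof of Theorem 3.1

Put $q=\sqrt{\alpha\lambda}$, $t_i=1+\eta-\alpha\lambda_i$ and $Q_i(x,y)=x^2-t_ixy+\eta y^2$. Expanding gives

$$Q_i(t_ix-\eta y,\ x)=\eta\,Q_i(x,y). \tag{4}$$

By (3), we have $q\le1$, $\sqrt\eta=1-q/2$ and $q^2\le\alpha\lambda_i\le(2-q)^2$. Hence both

$$2\sqrt\eta-t_i=\alpha\lambda_i-q^2/4\qquad\text{and}\qquad 2\sqrt\eta+t_i=(2-q/2)^2-\alpha\lambda_i$$

are at least $3q^2/4$. Minimizing over $y$,

$$Q_i(x,y)\ge\Big(1-\frac{t_i^2}{4\eta}\Big)x^2\ge\Big(1-\frac{|t_i|}{2\sqrt\eta}\Big)x^2\ge\frac{q^2x^2}{3}.$$

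Scale $S$ so that $\|S^{-1}\|=1$ and $\|S\|=\kappa$, and let $y_n=S^{-1}(\theta_n-\theta^*)$. Then

$$W_n:=\frac{3\kappa^2}{q^2}\sum_{i=1}^d\mathbb E\,Q_i(y_{n,i},y_{n-1,i})\ \ge\ e_n .$$

The coordinates satisfy $y_{n+1,i}=t_iy_{n,i}-\eta y_{n-1,i}+\alpha(S^{-1}M_{n+1})_i$, and they are square integrable by induction. Terms linear in $M_{n+1}$ have mean zero, so (4) and Assumption 2 give

$$W_{n+1}\le\eta W_n+\tau(1+W_n),\qquad \tau=3\kappa^2K\alpha/\lambda .$$

Now $\eta\le1-3q/4$, and $\tau\le\min(1,\epsilon)\,q/4$ by (3). Thus $W_{n+1}\le(1-q/2)W_n+\epsilon q/4$, and

$$e_n\le W_0\exp(-nq/2)+\epsilon/2 .$$

Finally, $Q_i(x,sx)\le4x^2$, so $W_0\le12\kappa^2e_0/q^2$. The first term is therefore at most $\epsilon/2$ for the stated $n$. ∎

### B.2 Proof of Theorem 3.2

**Step 1: The noise weights are increments.** Put $a=\alpha\lambda$ and consider the recursion

$$v_{j+1}=(1+\eta-a)v_j-\eta v_{j-1},\qquad j\ge0. \tag{5}$$

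Let $u$ and $p$ be its solutions with $(u_{-1},u_0)=(s,1)$ and $(p_{-1},p_0)=(1,1)$. The increments $h_j=p_j-p_{j+1}$ also solve (5), with $(h_{-1},h_0)=(0,a)$.

The sequence $x_n=w^\top(\theta_n-\theta^*)$ obeys (5) with the added term $\alpha w^\top M_{j+1}$. By linearity,

$$x_n=x_0u_n+\frac1\lambda\sum_{j=0}^{n-1}h_j\,w^\top M_{n-j}.$$

If $\mathbb Ex_n^2<\infty$, the noise terms are the increments of the square integrable martingale $k\mapsto\mathbb E[x_n\mid\mathcal F_k]$, so they are centred and orthogonal. Assumption 3 then gives the following bound, which is trivial if $\mathbb Ex_n^2=\infty$:

$$e_n\ \ge\ \mathbb Ex_n^2\ \ge\ \Lambda u_n^2+\sigma H_n,\qquad H_n:=\sum_{j=0}^{n-1}h_j^2. \tag{6}$$

**Step 2: Proof of (a).** Let $n\le\sigma/(4\epsilon)$. By (6) we may assume $\sigma H_n<\epsilon$. For $0\le j\le n$, Cauchy–Schwarz gives

$$1-p_j=h_0+\dots+h_{j-1}\le\sqrt{nH_n}<\tfrac12 .$$

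Recursion (5) for $p$ reads $h_j=\eta h_{j-1}+ap_j$, so $h_{n-1}\ge0$. Moreover $u_j=p_j+(1-s)\eta h_{j-1}/a$ for $j\ge0$, since both sides obey the same recursion and agree at $j=0,1$. Hence $u_n\ge p_n>1/2$, and $e_n\ge\Lambda/4\ge\epsilon$.

**Step 3: A small variance forces a large spectral radius.** Let $m=\lfloor\sigma/(5\epsilon)\rfloor$. By (a), it suffices to prove (b) for $m\le n\le N$. If $\sigma H_{2m}\ge\epsilon$, then $e_{2n}\ge\epsilon$ by (6). So assume $\sigma H_{2m}<\epsilon$, which implies $5mH_{2m}<1$. By Cauchy–Schwarz, $1-p_m\le\sqrt{mH_{2m}}<1$ and

$$1+p_m-2p_{2m}=\sum_{j=0}^{m-1}h_j+2\sum_{j=m}^{2m-1}h_j\le\sqrt{5mH_{2m}}<1 .$$

That is, $0<p_m<2p_{2m}$.

Let $\mu,\nu$ be the eigenvalues of the matrix $P=\begin{pmatrix}1+\eta-a&-\eta\\1&0\end{pmatrix}$ of (5), with $\rho:=|\mu|\ge|\nu|$. The Cayley–Hamilton theorem for $P^k$ shows that every solution of (5) satisfies

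$$v_{2k}=(\mu^k+\nu^k)\,v_k-\eta^kv_0,\qquad k\ge1. \tag{7}$$

In particular, $p_m/2<p_{2m}\le2\rho^mp_m$. Therefore

$$\rho^m>1/4. \tag{8}$$

**Step 4: A large spectral radius forces a large bias.** We claim that $\max\{|u_n|,|u_{2n}|\}\ge\rho^{2n}/3$.

- If $\mu,\nu$ are not real, then $\rho^2=\eta\le1$, and (7) gives $\rho^{2n}\le2|u_n|+|u_{2n}|$.
- Suppose they are real. Since $a^2=h_0^2\le H_{2m}<1$, their sum $1+\eta-a$ is positive. Also $\mu\nu=\eta\in[0,1]$ and $(1-\mu)(1-\nu)=a>0$, so $0\le\nu\le\mu<1$. By (5), $u_{j+1}-\mu u_j=\nu^{j+1}(1-\mu s)\ge0$. Hence $u_n\ge\rho^n\ge\rho^{2n}$.

The claim, (6) and (8) give

$$\max\{e_n,e_{2n}\}\ \ge\ \frac\Lambda9\,\rho^{4n}\ \ge\ \frac\Lambda9\,256^{-n/m}\ \ge\ \epsilon. \tag{9}$$

For the last inequality, $\epsilon\le\sigma/40$ gives $m\ge\sigma/(5\epsilon)-1\ge7\sigma/(40\epsilon)$. So $n/m\le N/m\le\frac1{5.6}\log\frac{\Lambda}{9\epsilon}$, while $\log256<5.6$. ∎

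## C Proof of Auxiliary Claims

We keep the notation of Appendix B.2. Nothing in this appendix is used in the proofs above.

### C.1 Proof of Remark 3

Take $\eta=1$ and $a=2-2\cos\omega$. Then

$$p_j=\frac{\cos((j+\frac12)\omega)}{\cos(\omega/2)},\qquad h_j=2\tan(\omega/2)\sin((j+1)\omega).$$

If $s=1$, then $u=p$, and we take $\omega=\pi/(2n+1)$. If $s=0$, then $u=h/a$, and we take $\omega=\pi/(n+1)$. In both cases $u_n=0$. Also $\tan(\omega/2)\le2/(n+1)$, because $\tan x\le4x/\pi$ on $[0,\pi/4]$. For this noise (6) is an equality, so $e_n=\sigma H_n\le16\sigma/n$. ∎

### C.2 Proof of Remark 4

Here $n\ge2m$. If $\sigma H_{2m}\ge\epsilon$, then $e_n\ge\epsilon$. Otherwise (8) holds. With $s=0$, recursion (5) gives $u_n-\nu u_{n-1}=\mu^n$. Since $|\nu|\le\sqrt\eta\le1$, it follows that $u_n^2+u_{n-1}^2\ge\rho^{2n}/2$. By (6) and the last inequality in (9),

$$e_n+e_{n-1}\ge\frac\Lambda2\,16^{-n/m}\ge\epsilon. \qquad ∎$$

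### C.3 Proof of Remark 5

Projecting on $w$ gives the same scalar recursion, with $\eta(1-\beta a)$ in place of $\eta$. If $a\le1$, this number lies in $[0,1]$ and Appendix B.2 applies unchanged. If $a>1$, we use only (6), which holds for any real momentum parameter. It gives $e_n\ge\sigma a^2>\epsilon$ for all $n\ge1$. ∎
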